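# Beyond Pairwise Split Covariance Intersection: Linear Fusion Networks and the Critical Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative fusion combines estimators whose cross-covariances are partly unknown. Cros *et al.* proved that Extended Split Covariance Intersection (ESCI) is the optimal conservative linear fusion of two estimators, and asked for better schemes for more than two. This paper considers networks of conservative linear fusions. Each fusion has at most $k$ inputs, and knows the arbitrarily correlated error component of each input only through one covariance bound. It is proved that the critical value of $k$ is of the order of the state dimension $d$. For every $\varepsilon>0$ and all large $d$, there is a problem on which no network with $k\le c(\varepsilon)d$, whatever its size and depth, improves the trace of the ESCI bound by more than a factor $1+\varepsilon$. On the same problem, one fusion of all the estimators improves it by a factor $\pi/2-\varepsilon$, and $\pi/2$ is the largest possible gap. Conversely, for $k\ge2$, any conservative linear fusion of $N$ estimators is reproduced within a factor $(1+\pi\sqrt{d/k})^2$ by fewer than $2N$ such fusions.

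## 1. Introduction

The nodes of a sensor network rarely know how their estimation errors are correlated. They therefore use conservative fusions, which return a covariance bound valid for every admissible correlation. Covariance Intersection (CI) [1] treats completely unknown correlations, and Split CI [2] also exploits uncorrelated error components. The ESCI rule of Cros, Amblard, Prieur and Da Rocha [3] exploits all components with known second-order moments.

The fusion of two estimators is well understood. Optimality among conservative linear rules was proved for CI in [4], for ESCI in [3], and for CI with partial state estimates in [5]. For three estimators, CI is no longer optimal [4]. Ajgl and Straka [6] explained this through Minkowski sums of ellipsoids and proposed better bounds, and the optimal fusion can be sought by robust semi-definite programming [7]. The possible improvement of the trace is at most $\pi/2$, by the classical estimate behind Nesterov's theorem [8], [9]. The authors of [3] single out better schemes for more than two estimators as the main open challenge. They also observe that repeated pairwise fusions implicitly fuse three or more estimators.

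This suggests a natural program: solve the optimal fusion problem for $k=3,4,\dots$ estimators, and use the solution repeatedly through the network. Compositions of CI fusions have been studied [10], [11], but they stay within the CI family. With $k\ge3$, each step may improve on CI, and the number of steps is unlimited. To our knowledge, it was not known whether these improvements can add up to the optimum.

This paper determines, up to constants, the number of inputs per fusion, or *fan-in*, that this program needs in the worst case. The fusions considered are linear, and each input carries one bound for its arbitrarily correlated component. If $k/d$ is small, there are problems on which every network loses almost the whole factor $\pi/2$, as ESCI does. This holds even when the gains are designed jointly and estimators are reused arbitrarily often. If $k/d$ is large, a small network is almost optimal, for any number of estimators.

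The hard problems come from random unit vectors, a standard example for the constant $\pi/2$. The one-step gap is thus classical, and the contribution is the lower bound for networks. The closest result in spirit is that low-degree sum-of-squares proofs cannot certify the corresponding constant for a random subspace [12], [13]. We borrow from that literature the idea of a fictitious distribution that agrees locally with real ones. Its results are not used: here the depth is unbounded, and each step may use any valid inclusion of a sum of $k$ ellipsoids in an ellipsoid.

Section 2 recalls conservative fusion and ESCI, and Section 3 defines fusion networks. Section 4 states and proves the lower bound. Section 5 gives the converse construction. Sections 6 and 7 discuss the results. The lemmas are proved in the appendices.

**Notation.** The Loewner order is written $\preceq$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The vector $g$ is standard Gaussian in $\mathbb R^d$. For a real symmetric matrix $A$, let $q_A(u)=u^\top Au$, without conjugation if $u$ is complex, and
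$$\|A\|_g^2=\mathrm E\,q_A(g)^2=(\operatorname{tr}A)^2+2\|A\|_F^2 .$$
For $C\succeq0$, $h_C=\sqrt{q_C}$ is the support function of the ellipsoid of $C$. It satisfies
$$\sqrt{2/\pi}\,\sqrt{\operatorname{tr}C}\le \mathrm E\,h_C(g)\le\sqrt{\operatorname{tr}C}.\tag{1}$$
The left inequality is an equality in rank one, and follows in general from concavity in $C$. The letter $\kappa$ denotes a constant that may change from line to line and depends only on the parameters shown in parentheses.

## 2. Background

### 2.1 Conservative fusion with split errors

Let $\hat x_1,\dots,\hat x_N$ be unbiased estimators of a state in $\mathbb R^d$. As in [3], each error is the sum of two components. The first components have known covariances $P_i\succ0$ and unknown cross-covariances. The second components are uncorrelated with the first ones and have a known joint covariance $Q\succeq0$ of size $Nd$. The admissible joint covariances form the set
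$$\mathcal A=\{P+Q \mid P\succeq0,\ P_{i,i}=P_i\text{ for all }i\}.$$

A linear fusion $\sum_iK_i\hat x_i$ has a gain $K=[K_1\ \cdots\ K_N]$ with $\sum_iK_i=I$. The pair $(K,B_F)$ is *conservative* if $KP_{\rm c}K^\top\preceq B_F$ for all $P_{\rm c}\in\mathcal A$. The link with Minkowski sums is known, see e.g. [6].

**Lemma 1.** *The pair $(K,B_F)$ is conservative if and only if $C=B_F-KQK^\top$ is positive semi-definite and*
$$\sum_ih_{P_i}(K_i^\top u)\le h_C(u)\qquad\text{for all }u.\tag{2}$$
*In that case $C\succ0$.*

*Proof.* See Appendix A.

### 2.2 Extended Split Covariance Intersection

Let $H=\mathbf 1_N\otimes I_d$. For positive weights $\omega_i$ with sum one, the ESCI bound is
$$B^{\rm ESCI}(\omega)=\Big(H^\top\big[\operatorname{diag}(P_1/\omega_1,\dots,P_N/\omega_N)+Q\big]^{-1}H\Big)^{-1}.$$
CI is the case $Q=0$. By the Gauss–Markov theorem, every gain satisfies
$$B^{\rm ESCI}(\omega)\preceq\sum_i\omega_i^{-1}K_iP_iK_i^\top+KQK^\top,\tag{3}$$
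with equality for the ESCI gain.

The classical factor $\pi/2$ is obtained as follows. Let $(K,B_F)$ be conservative and put $t_i=(\operatorname{tr}K_iP_iK_i^\top)^{1/2}$. By (1) and (2), $(\sum_it_i)^2\le\frac\pi2\operatorname{tr}C$. Letting $\omega_i$ tend to $t_i/\sum_jt_j$ in (3) gives
$$\inf_\omega\operatorname{tr}B^{\rm ESCI}(\omega)\le\tfrac\pi2\operatorname{tr}B_F.\tag{4}$$

## 3. Fusion networks

### 3.1 Motivating example

Suppose that $Q=0$ and that each estimator is accurate along one unit vector $v_i$:
$$P_i=v_iv_i^\top+\lambda(I-v_iv_i^\top),\qquad\lambda\gg1.\tag{5}$$
The inverse of every CI bound has trace $1+(d-1)/\lambda$. As $\lambda\to\infty$, CI therefore cannot give a smaller trace than that of $dI$.

Let $d$ be even. Split $\mathbb R^d$ into $d/2$ orthogonal planes with projectors $\Pi_m$, and place in each plane three unit vectors with sum zero. These three vectors satisfy $\sum_i|v_i^\top u|\le2\|\Pi_mu\|$. Combining their estimators with gains $\frac23v_iv_i^\top$ thus gives the bound $\frac{16}9\Pi_m$. Adding the results one at a time gives the bounds $\frac{16m}9(\Pi_1+\dots+\Pi_m)$, and finally $\frac89dI$.

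Fusions of three inputs can therefore improve on CI by a fixed factor in arbitrarily large dimension. The question is whether fusions with few inputs can always recover part of the available improvement.

### 3.2 Network model

**Definition 1 (Fusion network).** A network of *fan-in* $k$ is a finite sequence of pairs $(\hat y_n,B_n)$, $1\le n\le L$, with $B_n\succeq0$. For $n\le N$, $(\hat y_n,B_n)=(\hat x_n,P_n)$. For $n>N$, there are a set $\mathcal I_n$ of at most $k$ earlier indices and deterministic matrices $K_{n,j}$ such that
$$\hat y_n=\sum_{j\in\mathcal I_n}K_{n,j}\hat y_j,\qquad\sum_{j\in\mathcal I_n}h_{B_j}(K_{n,j}^\top u)\le h_{B_n}(u)\quad\text{for all }u.\tag{6}$$
The output $\hat y_L=\sum_iK_i\hat x_i$ must satisfy $\sum_iK_i=I$. The *bound of the network* is $B_F=B_L+KQK^\top$.

The inequality in (6) says that $B_n$ bounds the first component of $\hat y_n$ for all correlations between the first components of its inputs. Every conservative linear rule is allowed, including the optimal one. The second components are accounted for exactly. By induction, $B_L$ satisfies (2), so $(K,B_F)$ is conservative.

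Intermediate vectors may have any dimension, may be reused, and need not be unbiased estimators of the state. A network is *proper* if all its vectors lie in $\mathbb R^d$ and $\sum_jK_{n,j}=I$ at every step.

Every ESCI bound is the bound of a network of fan-in 2. Indeed, by Cauchy–Schwarz, the partial sums $\sum_{i\le m}K_i\hat x_i$ can be given the bounds $(\sum_{i\le m}\omega_i)\sum_{i\le m}\omega_i^{-1}K_iP_iK_i^\top$.

For $k\ge2$, define the worst-case loss
$$\mathcal L(d,k)=\sup_{N,\,(P_i),\,Q}\ \frac{\inf\{\operatorname{tr}B_F\mid B_F\text{ is the bound of a network of fan-in }k\}}{\inf\{\operatorname{tr}B_F\mid(K,B_F)\text{ is conservative}\}} .$$

## 4. Worst-case optimality of ESCI for small fan-in

### 4.1 Main result

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and integers $b,d_0$ with the following property. For each $d\ge d_0$, there are $N=bd$ covariances $P_i\succ0$ such that, for every $Q$ with $0\preceq Q\preceq cd\,I$:*

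1. *ESCI with uniform weights satisfies $B^{\rm ESCI}\preceq(1+\varepsilon)d\,I$.*
2. *The bound $(2/\pi+\varepsilon)d\,I$ is conservative for some gain.*
3. *The bound of every network of fan-in $k\le cd$ satisfies $\operatorname{tr}B_F^{-1}\le1+\varepsilon$.*

Statement 3 bounds the harmonic mean of the eigenvalues of $B_F$ from below. It thus covers the three usual costs:
$$\lambda_{\max}(B_F)\ge\frac{\operatorname{tr}B_F}d\ge(\det B_F)^{1/d}\ge\frac d{1+\varepsilon}.$$
Since $N=bd$, each fusion may have as many inputs as a fixed fraction of all the estimators. Together with (4), Theorem 1 gives the following.

**Corollary 2.** *For all $k\ge2$, $\mathcal L(d,k)\le\pi/2$, and ESCI achieves this guarantee. Moreover, $\mathcal L(d,k)\to\pi/2$ as $k/d\to0$.*

### 4.2 Sketch of the proof and preliminaries

The covariances have the form (5), with vectors that are nearly orthogonal in small groups. Fix $\eta\in(0,1/2]$ and $\beta\ge1$. The following assumption is in force until the end of Section 4.5.

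**Assumption 1.** The unit vectors $v_1,\dots,v_N$ satisfy $\sum_iv_iv_i^\top\preceq\beta I$, and $\sum_{i\in S}v_iv_i^\top\preceq(1+\eta)I$ whenever $|S|\le s$.

A network will be unrolled into a tree of the following type.

**Definition 2 ($k$-tree).** A $k$-tree is a finite rooted tree in which each vertex $\nu$ has at most $k$ children and carries a $d\times d$ matrix $C_\nu\succeq0$. At each internal vertex, $\sum_\mu h_{C_\mu}\le h_{C_\nu}$, where $\mu$ ranges over the children of $\nu$. Each leaf $\ell$ carries an index $i(\ell)$ and a vector $a_\ell$, with $C_\ell=a_\ell a_\ell^\top$. The root is denoted by $\mathrm{rt}$.

The aim is to bound $\sum_\ell|a_\ell^\top v_{i(\ell)}|$ by about $\sqrt{\operatorname{tr}C_{\rm rt}}$. This would follow by taking expectations if some random vector $\xi$ with covariance $I$ satisfied $v_i^\top\xi=\pm1$ for all $i$. For the vectors used below, no such $\xi$ exists. An approximate one exists for any $s$ indices, but the relevant indices change from one vertex to the next.

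We therefore introduce one complex random vector that handles all indices, and compare it at each vertex with a real one (Section 4.4). The comparison error is a small multiple of a measure of variation at that vertex. Section 4.3 shows that the total variation is bounded independently of the tree, which removes any dependence on depth.

Two standard estimates are used. Let $z$ have independent coordinates, each a standard Gaussian or a uniform sign. Let $R$ be a real or complex matrix with $RR^\top=I$ and $\|R\|\le\varrho$. The Khintchine and Hanson–Wright inequalities [14], applied to real and imaginary parts, give for $m\ge1$
$$\|a^\top Rz\|_{L^m}\le\kappa(m,\varrho)\|a\|,\qquad\|q_A(Rz)\|_{L^m}\le\kappa(m,\varrho)\|A\|_g.\tag{7}$$
For real $R$, one may take $\varrho=1$. The case $m=4$ and Hölder's inequality give
$$\|A\|_g\le\kappa\,\mathrm E|q_A(g)|.\tag{8}$$

### 4.3 Variation along a tree

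Consider a $k$-tree with at least one nonzero $a_\ell$. Remove every vertex whose subtree contains no such leaf, so that all $C_\nu\neq0$. Define
$$w_\nu=\mathrm E\,h_{C_\nu}(g),\qquad Y_\nu=C_\nu/w_\nu^2,\qquad r_\nu=h_{Y_\nu},$$
and scale the tree so that $w_{\rm rt}=1$. By (1), $1\le\operatorname{tr}Y_\nu\le\pi/2$. All the $Y_\nu$ thus lie in the convex set $\mathcal Y=\{Y\succeq0\mid\operatorname{tr}Y\le2\}$.

For an internal vertex $\nu$ with children $\mu$, let
$$m_\nu=w_\nu-\sum_\mu w_\mu\ge0,\qquad\Delta_\mu=Y_\mu-Y_\nu,\qquad Z_\nu=\sum_\mu w_\mu\Delta_\mu .$$

Fix a threshold $\tau\in(0,1]$ and let $S(Y)=\{i\mid q_Y(v_i)>\tau\}$. For $Y\in\mathcal Y$, we have $\sum_iq_Y(v_i)\le2\beta$, so $|S(Y)|\le2\beta/\tau$. Put
$$S_\nu=S(Y_\nu)\cup\bigcup_\mu S(Y_\mu),\qquad\text{so that}\quad|S_\nu|\le2\beta(k+1)/\tau .$$
The variation at $\nu$ is measured by
$$\Lambda_\nu=m_\nu+\|Z_\nu\|_g+\sum_\mu w_\mu\|\Delta_\mu\|_g^2,\qquad\Theta_\nu=\sum_\mu w_\mu\sum_{i\notin S_\nu}q_{\Delta_\mu}(v_i)^2 .$$

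**Lemma 2 (Total variation).** *Summing over all internal vertices,*
$$\sum_\nu\Lambda_\nu\le\kappa,\qquad\sum_\nu\Theta_\nu\le\kappa(\beta)\sqrt\tau .$$

*Proof.* See Appendix B.

For a function $F$ on $\mathcal Y$, write $\partial_\nu F=w_\nu F(Y_\nu)-\sum_\mu w_\mu F(Y_\mu)$. These differences telescope over the tree. For smooth $F$, Taylor's formula gives
$$\partial_\nu F=m_\nu F(Y_\nu)-DF(Y_\nu)[Z_\nu]-\sum_\mu w_\mu\int_0^1(1-t)\,D^2F(Y_\nu+t\Delta_\mu)[\Delta_\mu,\Delta_\mu]\,dt.\tag{9}$$

### 4.4 Test vectors

Let $\theta=1/(1+\eta)$. Let $\sigma_i$ be uniform signs and $\gamma_i$ standard Gaussian variables, independent of each other and of $g$. For any set $S$ of indices, define the complex vector
$$\zeta_S=g+\theta\sum_{i\in S}\big(\sigma_i+\sqrt{-1}\,\gamma_i\big)v_i .$$
If $|S|\le s$, then $\Gamma_S=I-\theta^2\sum_{i\in S}v_iv_i^\top\succeq\frac\eta2I$, and we also define the real vector
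$$\xi_S=\Gamma_S^{1/2}g+\theta\sum_{i\in S}\sigma_iv_i .$$

A matrix $Y\in\mathcal Y$ is called *thick* if its eigenvalues, apart from the eight largest, sum to more than $\eta^2$. Otherwise it is called *thin*.

**Lemma 3.** *Let $|S|\le s$, $a\in\mathbb R^d$ and $Y\in\mathcal Y$.*

1. *Every polynomial has the same expectation at $\xi_S$ and at $\zeta_S$, and $\mathrm E\,\xi_S\xi_S^\top=I$.*
2. *$\mathrm E|a^\top\xi_S|\ge\|a\|/\sqrt3$, and $\mathrm E|a^\top\xi_S|\ge\theta|a^\top v_i|$ for all $i\in S$.*
3. *$\mathrm E\exp(q_Y(\xi_S)/8)\le\sqrt2$.*
4. *If $Y$ is thick, then $\mathrm E\,q_Y(\xi_S)^{-4}\le\kappa(\eta)$.*

*Proof.* See Appendix C.

For a real polynomial $p$ in one variable, define
$$f_S(Y)=\mathrm E\,p\big(q_Y(\zeta_S)\big),\qquad f=f_{\{1,\dots,N\}} .$$
These are polynomials in $Y$, and they are real by the symmetry $\gamma\mapsto-\gamma$. The next lemma chooses $p$ close to the square root. The one after it compares $f$ with $f_S$ by Lindeberg's replacement method, in the manner of the invariance principle [15].

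**Lemma 4 (Local inequality).** *For each $\delta\in(0,1)$, there is a polynomial $p$, depending only on $\delta$, such that the following holds for $|S|\le s$. For all $Y\in\mathcal Y$,*
$$|f_S(Y)-\mathrm E\,h_Y(\xi_S)|\le3\delta .$$
*At every internal vertex for which $Y_\nu$ is thick, $\partial_\nu f_S\ge-\kappa(\eta)\,\delta\,\Lambda_\nu$.*

*Proof.* See Appendix D.

**Lemma 5 (Replacement).** *If $Y\in\mathcal Y$ and $S\supseteq S(Y)$, then $|f(Y)-f_S(Y)|\le\kappa(p,\beta)\tau$. At every internal vertex,*
$$|\partial_\nu f-\partial_\nu f_{S_\nu}|\le\kappa(p,\beta)\big(\sqrt\tau\,\Lambda_\nu+\Theta_\nu\big).$$

*Proof.* See Appendix E.

### 4.5 An inequality for trees of any depth

**Theorem 3.** *There is $c_1=c_1(\eta,\beta)>0$ such that, under Assumption 1, every $k$-tree with $1\le k\le c_1s$ satisfies*
$$\sum_\ell|a_\ell^\top v_{i(\ell)}|\le(1+4\eta)\sqrt{\operatorname{tr}C_{\rm rt}} .$$

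*Proof.* The claim is trivial if all $a_\ell=0$. Otherwise, prune and scale the tree as in Section 4.3. The parameters $\delta$ and $\tau$ are fixed at the end, and $p$ is given by Lemma 4. Set $c_1=\tau/(36\beta)$, so that
$$2\beta(k+1)/\tau+32\beta\le s.\tag{10}$$

Leaves have rank one, so their matrices are thin. Let $\mathcal F$ consist of the first vertex with a thin matrix on each path from the root to a leaf. Every leaf lies in the subtree of exactly one vertex of $\mathcal F$, and $\sum_{\nu\in\mathcal F}w_\nu\le1$.

*Step 1: the vertices above $\mathcal F$.* Their matrices are thick, and $|S_\nu|\le s$ by (10). Lemmas 4 and 5 give
$$\partial_\nu f\ge-\kappa(\eta)\delta\Lambda_\nu-\kappa(p,\beta)(\sqrt\tau\Lambda_\nu+\Theta_\nu).$$
Summing over these vertices and using Lemma 2,
$$\sum_{\nu\in\mathcal F}w_\nu f(Y_\nu)\le f(Y_{\rm rt})+\kappa(\eta)\delta+\kappa(p,\beta)\sqrt\tau.\tag{11}$$

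*Step 2: the root.* Take $S=S(Y_{\rm rt})$. Since $\xi_S$ has covariance $I$, Lemmas 4 and 5 give
$$f(Y_{\rm rt})\le\sqrt{\operatorname{tr}Y_{\rm rt}}+3\delta+\kappa(p,\beta)\tau.\tag{12}$$

*Step 3: the subtree of a vertex $\nu\in\mathcal F$.* Let $\Pi$ be the projector onto $\min(8,d)$ leading eigenvectors of $Y_\nu$, and let
$$S=S(Y_\nu)\cup\{i\mid\|\Pi v_i\|>1/2\}.$$
As $\sum_i\|\Pi v_i\|^2\le8\beta$, the second set has at most $32\beta$ elements. Hence $|S|\le s$ by (10). For all $a$ and all $i$,
$$\theta|a^\top v_i|\le\mathrm E|a^\top\xi_S|+\|(I-\Pi)a\|.\tag{13}$$
For $i\in S$, this follows from Lemma 3(2). For $i\notin S$, it follows from the same lemma and $|a^\top v_i|\le\|a\|/2+\|(I-\Pi)a\|$.

The leaves in the subtree of $\nu$ satisfy $\sum_\ell|a_\ell^\top u|\le w_\nu h_{Y_\nu}(u)$ for all $u$. Take expectations at $u=\xi_S$ and at $u=(I-\Pi)g$. Since $Y_\nu$ is thin, this gives
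$$\sum_\ell\mathrm E|a_\ell^\top\xi_S|\le w_\nu\,\mathrm E\,h_{Y_\nu}(\xi_S),\qquad\sum_\ell\|(I-\Pi)a_\ell\|\le\sqrt{\pi/2}\;\eta\,w_\nu .$$
By (13) and Lemmas 4 and 5, these leaves satisfy
$$\theta\sum_\ell|a_\ell^\top v_{i(\ell)}|\le w_\nu\Big(f(Y_\nu)+3\delta+\kappa(p,\beta)\tau+\sqrt{\pi/2}\;\eta\Big).\tag{14}$$

*Step 4: choice of the parameters.* Sum (14) over $\mathcal F$ and use (11) and (12). Over all leaves,
$$\theta\sum_\ell|a_\ell^\top v_{i(\ell)}|\le\sqrt{\operatorname{tr}Y_{\rm rt}}+\sqrt{\pi/2}\;\eta+\kappa(\eta)\delta+\kappa(p,\beta)\sqrt\tau .$$
First choose $\delta$ with $\kappa(\eta)\delta\le\eta/3$, which fixes $p$. Then choose $\tau$ with $\kappa(p,\beta)\sqrt\tau\le\eta/3$. Both choices depend only on $\eta$ and $\beta$. Since $Y_{\rm rt}=C_{\rm rt}$ has trace at least 1, the right-hand side is at most $(1+2\eta)\sqrt{\operatorname{tr}C_{\rm rt}}$. Finally, $(1+\eta)(1+2\eta)\le1+4\eta$. ∎

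### 4.6 Proof of the main result

The vectors are supplied by standard estimates for Gaussian matrices.

**Lemma 6.** *For each $\eta\in(0,1/2]$, there are an integer $b\ge1$ and $c_2>0$ with the following property. For all large $d$, there are $N=bd$ unit vectors that satisfy Assumption 1 with $\beta=2b$ and $s=c_2d$, as well as*
$$W:=\sum_iv_iv_i^\top\succeq(1-\eta)b\,I,\qquad\sum_i|v_i^\top u|\le(1+\eta)\,b\sqrt{2d/\pi}\;\|u\|\quad\text{for all }u.$$

*Proof.* See Appendix F.

*Proof of Theorem 1.* Take the vectors of Lemma 6, with $\eta$ small in terms of $\varepsilon$. Define $P_i$ by (5) with $\lambda=d/\eta^2$, and let $c=\min(\eta,c_1c_2)$.

*Statements 1 and 2.* The gains $K_i=W^{-1}v_iv_i^\top$ sum to $I$ and satisfy
$$K_iP_iK_i^\top=K_iK_i^\top=W^{-1}v_iv_i^\top W^{-1}.$$
Hence $KQK^\top\preceq cd\,W^{-1}\preceq2\eta d\,I$. By (3), uniform weights give
$$B^{\rm ESCI}\preceq NW^{-1}+2\eta d\,I\preceq\Big(\frac1{1-\eta}+2\eta\Big)d\,I .$$
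Furthermore,
$$\sum_ih_{P_i}(K_i^\top u)=\sum_i|v_i^\top W^{-1}u|\le\frac{1+\eta}{1-\eta}\sqrt{2d/\pi}\;\|u\| .$$
By Lemma 1, the bound $\big[\frac2\pi(\frac{1+\eta}{1-\eta})^2+2\eta\big]d\,I$ is conservative. Both statements follow for small $\eta$.

*Statement 3.* Consider a network of fan-in $k\le cd$ with bound $B_F$. By Lemma 1, $M=B_F^{-1}$ exists. Form the tree whose vertices are the paths $\nu=(n_0,\dots,n_m)$ with $n_0=L$ and $n_{j+1}\in\mathcal I_{n_j}$. Attach to such a path the matrices
$$G_\nu=K_{n_0,n_1}\cdots K_{n_{m-1},n_m},\qquad C_\nu=MG_\nu B_{n_m}G_\nu^\top M .$$
Keep only the paths that can be extended to an index $i\le N$. The leaves are then the paths $\ell$ ending at such an index $i(\ell)$, and $\sum_\ell G_\ell=I$. Applying (6) to the vector $G_\nu^\top Mu$ gives $\sum_\mu h_{C_\mu}\le h_{C_\nu}$. In particular, by (1),
$$\sum_\ell\sqrt{\operatorname{tr}C_\ell}\le\sqrt{\pi/2}\,\sqrt{\operatorname{tr}C_{\rm rt}}.\tag{15}$$

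For a leaf $\ell$, write $v=v_{i(\ell)}$ and $a_\ell=MG_\ell v$. By (5), $a_\ell a_\ell^\top\preceq C_\ell$ and
$$\operatorname{tr}(MG_\ell)\le a_\ell^\top v+\sqrt d\,\|MG_\ell(I-vv^\top)\|_F\le a_\ell^\top v+\eta\sqrt{\operatorname{tr}C_\ell}.$$
Replacing each $C_\ell$ by $a_\ell a_\ell^\top$ produces a $k$-tree with $k\le c_1s$. Summing over the leaves, Theorem 3 and (15) give
$$\operatorname{tr}M\le(1+6\eta)\sqrt{\operatorname{tr}(MB_LM)}\le(1+6\eta)\sqrt{\operatorname{tr}M},$$
where the last step uses $B_L\preceq B_F$. Thus $\operatorname{tr}B_F^{-1}\le(1+6\eta)^2\le1+\varepsilon$ for small $\eta$. ∎

## 5. Networks with large fan-in

A fan-in that is a large multiple of $d$ suffices for near-optimality, for any $N$ and in the Loewner order. The proof uses the sampling method known from the approximation of zonoids by zonotopes [16].

**Theorem 4.** *Let $k\ge2$ and let $(K,B_F)$ be conservative. There is a network of fan-in $k$, with fewer than $2N$ fusions and overall gain $K$, whose bound is at most $(1+\pi\sqrt{d/k})^2B_F$. Any larger factor is achieved by a proper network of the same size, with a slightly perturbed gain. In particular,*
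$$\mathcal L(d,k)\le\big(1+\pi\sqrt{d/k}\big)^2 .$$

*Proof.* Discard the estimators with $K_i=0$. Let $C\succ0$ be as in Lemma 1 and put $A_i=P_i^{1/2}K_i^\top C^{-1/2}$. Then $\sum_i\|A_iu\|\le\|u\|$, so (1) gives
$$T:=\sum_i\|A_i\|_F\le\sqrt{\pi d/2}.$$
For a nonnegative vector $\alpha\in\mathbb R^N$, define $\rho(\alpha)=\max_{\|u\|=1}\sum_i\alpha_i\|A_iu\|$.

*Step 1: sampling.* Draw $i_1,\dots,i_k$ independently with probabilities $p_i=\|A_i\|_F/T$. Let $\alpha_i$ be the number of occurrences of $i$, divided by $kp_i$. Then $\alpha$ has at most $k$ nonzero entries and $\mathrm E\,\alpha=\mathbf 1_N$.

Write $\bar A_j=A_{i_j}/p_{i_j}$, so that $\|\bar A_j\|_F=T$. Symmetrization, followed by Jensen's inequality, gives
$$\mathrm E\,\rho(\alpha)\le1+\frac2k\,\mathrm E\max_{\|u\|=1}\sum_j\sigma_j\|\bar A_ju\|\le1+\frac{\sqrt{2\pi}}k\,\mathrm E\max_{\|u\|=1}\sum_j\gamma_j\|\bar A_ju\| .$$
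Given the sample, the increments of the last process have variances at most those of $u\mapsto\sum_jg_j^\top\bar A_ju$, where the $g_j$ are independent copies of $g$. By the Sudakov–Fernique inequality [14], its expected maximum is at most $\mathrm E\|\sum_j\bar A_j^\top g_j\|\le\sqrt k\,T$. Therefore $\mathrm E\,\rho(\alpha)\le1+\pi\sqrt{d/k}$.

*Step 2: reduction to $N$ samples.* Minimize $\sum_\alpha x_\alpha\rho(\alpha)$ over $x\ge0$, subject to $\sum_\alpha x_\alpha\alpha=\mathbf 1_N$, where $\alpha$ ranges over the possible outcomes. The sampling probabilities are feasible for this linear program. A basic optimal solution has at most $N$ nonzero entries. Since $\rho$ is homogeneous, we obtain $n\le N$ nonzero nonnegative vectors $\alpha^{(m)}$, each with at most $k$ nonzero entries, such that
$$\sum_m\alpha^{(m)}=\mathbf 1_N,\qquad\sum_m\rho_m\le1+\pi\sqrt{d/k},\qquad\rho_m=\rho(\alpha^{(m)}).$$

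*Step 3: the network.* Form the $n$ vectors $\sum_i\alpha_i^{(m)}K_i\hat x_i$, with bounds $\rho_m^2C$. Add them one at a time, giving the $m$th partial sum the bound $(\rho_1+\dots+\rho_m)^2C$. These $2n-1$ steps satisfy (6). The overall gain is $K$, and the bound is
$$\Big(\sum_m\rho_m\Big)^2C+KQK^\top\preceq\big(1+\pi\sqrt{d/k}\big)^2B_F .$$

*Step 4: a proper network.* Keep $C$ and the $\alpha^{(m)}$, replace $K_i$ by $K_i(t)=(1-t)K_i+tI/N$, and recompute the $\rho_m$. The final bound is continuous in $t$.

Each vector $\hat y_j$ of the network has the form $\sum_i\alpha_iK_i(t)\hat x_i$ for $j>N$, with $\alpha\ge0$ and $\alpha\ne0$. Let $U_j=\sum_i\alpha_iK_i(t)$, and let $U_j=I$ for $j\le N$. The polynomial $\det U_j$ is nonzero at $t=1$. Hence all the $U_j$ are invertible for all sufficiently small $t>0$. Replace $\hat y_j$, $B_j$ and $K_{j,l}$ by $U_j^{-1}\hat y_j$, $U_j^{-1}B_jU_j^{-\top}$ and $U_j^{-1}K_{j,l}U_l$. This preserves (6) and the output, and makes the network proper. ∎

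## 6. Discussion

Corollary 2 and Theorem 4 identify the scale of the transition:
$$\mathcal L(d,k)\to\frac\pi2\quad\text{as }k/d\to0,\qquad\qquad\mathcal L(d,k)\to1\quad\text{as }k/d\to\infty .$$
Suppose that the optimal fusion were known for three estimators, or for any fixed number of them. Composing it would not give a better dimension-free guarantee than ESCI, which needs only pairwise steps. Additional rounds and longer messages do not change this, as long as each step has the form (6).

The lower bound uses the known components only through $B_F\succeq B_L$. It therefore also covers schemes that merge known components into the unknown ones between fusions, as is done between iterations in [3].

Theorem 1 concerns the worst case, and Section 3.1 shows that small fusions can help on particular problems. It does not cover nonlinear rules, rules that keep several bounds per message, or rules that exploit known overlaps between the first components of their inputs. The constant $c(\varepsilon)$ is not estimated, and the theorem requires large $d$. Theorem 4 assumes that the gain to be reproduced is known when the network is designed.

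## 7. Conclusion

For networks of conservative linear fusions that keep one bound per message, the critical fan-in is of the order of the state dimension. As $k/d\to0$, ESCI has the asymptotically optimal worst-case trace guarantee among networks of any size. As $k/d\to\infty$, fewer than $2N$ fusions approach any conservative fusion of $N$ estimators. The limiting loss when $k/d$ tends to a positive constant remains to be determined, as does the exact loss in small dimensions.

## Appendix

### A. Proof of Lemma 1

Fix $u$. By the triangle inequality in $L^2$, every $P\succeq0$ with diagonal blocks $P_i$ satisfies
$$u^\top KPK^\top u\le\Big(\sum_ih_{P_i}(K_i^\top u)\Big)^2 .$$
Choose orthogonal matrices $O_i$ such that the vectors $O_i^\top P_i^{1/2}K_i^\top u$ are nonnegative multiples of one vector. Equality then holds for $P_{i,j}=P_i^{1/2}O_iO_j^\top P_j^{1/2}$. This proves the equivalence. If $u\neq0$, some $K_i^\top u$ is nonzero, so (2) gives $C\succ0$. ∎

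### B. Proof of Lemma 2

Let $e_\nu=w_\nu r_\nu-\sum_\mu w_\mu r_\mu$. This function is nonnegative, and $\mathrm E\,e_\nu(g)=m_\nu$. For a differentiable function $\varphi$ on $[0,\infty)$, put $D_\varphi(t,r)=\varphi(t)-\varphi(r)-\varphi'(r)(t-r)$. Since $\sum_\mu w_\mu(r_\mu-r_\nu)=m_\nu r_\nu-e_\nu$, we have pointwise
$$w_\nu\varphi(r_\nu)-\sum_\mu w_\mu\varphi(r_\mu)=m_\nu\big[\varphi(r_\nu)-r_\nu\varphi'(r_\nu)\big]+\varphi'(r_\nu)e_\nu-\sum_\mu w_\mu D_\varphi(r_\mu,r_\nu).\tag{16}$$
In the rest of this proof, expectations are taken at $u=g$. Note that $\mathrm E\,r_\nu=1$, and that each fixed moment of $r_\nu$ is bounded by (7).

*The terms $m_\nu$.* Telescoping gives $\sum_\nu m_\nu+\sum_\ell w_\ell=1$.

*The terms $\Delta_\mu$.* Take $\varphi(r)=\log(1+r)$. The first two terms on the right of (16) are nonnegative, and
$$-D_\varphi(t,r)\ge\frac{(t-r)^2}{2(1+t+r)^2}.$$
Let $V_\mu=\mathrm E\big[(r_\mu-r_\nu)^2/(1+r_\mu+r_\nu)^2\big]$, where $\nu$ is the parent of $\mu$. Summing (16) over the tree gives
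$$\sum_{\mu\ne\rm rt}w_\mu V_\mu\le2\,\mathrm E\log(1+r_{\rm rt})\le2 .$$
By (8) and Cauchy–Schwarz,
$$\|\Delta_\mu\|_g^2\le\kappa\big(\mathrm E|r_\mu^2-r_\nu^2|\big)^2\le\kappa V_\mu\,\mathrm E\big[(r_\mu+r_\nu)^2(1+r_\mu+r_\nu)^2\big]\le\kappa V_\mu .$$
Separating the cases $r_\mu+r_\nu\le1$ and $r_\mu+r_\nu>1$ also gives
$$\mathrm E(r_\mu-r_\nu)^2\le4V_\mu+\|\Delta_\mu\|_g^2\le\kappa V_\mu .$$

*The terms $Z_\nu$.* With $\varphi(r)=r^2$, identity (16) becomes
$$q_{Z_\nu}=2m_\nu r_\nu^2-2r_\nu e_\nu+\sum_\mu w_\mu(r_\mu-r_\nu)^2 .$$
Hence $X_\nu:=\mathrm E\big[|q_{Z_\nu}|/(1+r_\nu)\big]\le4m_\nu+\kappa\sum_\mu w_\mu V_\mu$. By (8) and two applications of Cauchy–Schwarz,
$$\|Z_\nu\|_g^2\le\kappa X_\nu\,\mathrm E\big[|q_{Z_\nu}|(1+r_\nu)\big]\le\kappa X_\nu\|Z_\nu\|_g .$$
Thus $\|Z_\nu\|_g\le\kappa X_\nu$. Adding the three kinds of terms gives $\sum_\nu\Lambda_\nu\le\kappa$.

*The terms $\Theta_\nu$.* For symmetric $A$, Assumption 1 gives
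$$\sum_iq_A(v_i)^2\le\sum_i\|Av_i\|^2\le\beta\|A\|_F^2.\tag{17}$$
Let $\chi(y)=y^2$ on $[0,\tau]$ and $\chi(y)=2\tau y-\tau^2$ for $y>\tau$. This function is convex and continuously differentiable, with $0\le\chi(y)\le2\tau y$ and $\chi'(y)^2\le4\tau y$. On $\mathcal Y$, the function $F(Y)=\sum_i\chi(q_Y(v_i))$ therefore satisfies
$$0\le F\le4\beta\tau,\qquad|DF(Y)[A]|\le\beta\sqrt{8\tau}\,\|A\|_F .$$
For $i\notin S_\nu$, both $q_{Y_\nu}(v_i)$ and $q_{Y_\mu}(v_i)$ lie in $[0,\tau]$, where $\chi$ is quadratic. Using convexity for the other indices,
$$\Theta_\nu\le\sum_\mu w_\mu\big(F(Y_\mu)-F(Y_\nu)-DF(Y_\nu)[\Delta_\mu]\big)=-\partial_\nu F+m_\nu F(Y_\nu)-DF(Y_\nu)[Z_\nu].$$
Summing over the tree gives
$$\sum_\nu\Theta_\nu\le4\beta\tau+\beta\sqrt{8\tau}\sum_\nu\|Z_\nu\|_g\le\kappa(\beta)\sqrt\tau .\qquad∎$$

### C. Proof of Lemma 3

(1) Both vectors have the moment generating function
$$a\mapsto\exp(a^\top\Gamma_Sa/2)\prod_{i\in S}\cosh(\theta a^\top v_i).\tag{18}$$
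The covariance of $\xi_S$ is $I$ by the definition of $\Gamma_S$.

(2) The variable $X=a^\top\xi_S$ satisfies $\mathrm EX^2=\|a\|^2$ and $\mathrm EX^4\le3\|a\|^4$. Hölder's inequality gives $\mathrm E|X|\ge\|a\|/\sqrt3$. For $i\in S$, $\mathrm E|X|\ge|\mathrm E\,\sigma_iX|=\theta|a^\top v_i|$.

(3) The function (18) is at most $\exp(\|a\|^2/2)$. With an independent copy $g'$ of $g$,
$$\mathrm E\,e^{q_Y(\xi_S)/8}=\mathrm E\,e^{g'^\top Y^{1/2}\xi_S/2}\le\mathrm E\,e^{q_Y(g')/8}=\det(I-Y/4)^{-1/2}\le(1-\operatorname{tr}Y/4)^{-1/2}\le\sqrt2 .$$

(4) Since $\Gamma_S\succeq\frac\eta2I$, the characteristic function of $\xi_S$ at $a$ has modulus at most $\exp(-\eta\|a\|^2/4)$. Averaging it at $a=\sqrt{2t}\,Y^{1/2}g'$ gives, for $t\ge0$,
$$\mathrm E\,e^{-tq_Y(\xi_S)}\le\det(I+t\eta Y)^{-1/2}.$$
After removing any eight or fewer eigenvalues of a thick matrix, the rest sum to at least $\eta^2$. The ninth elementary symmetric function of its eigenvalues is therefore at least $\eta^{18}/9!$. Using $x^{-4}=\frac16\int_0^\infty t^3e^{-tx}dt$,
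$$\mathrm E\,q_Y(\xi_S)^{-4}\le\frac16\int_0^\infty t^3\big(1+t^9\eta^{27}/9!\big)^{-1/2}dt<\infty .\qquad∎$$

### D. Proof of Lemma 4

Let $\psi(x)=\sqrt{x+\delta^2}$. Products of $e^{-x/16}$ with polynomials are uniformly dense in the continuous functions on $[0,\infty)$ that vanish at infinity [17]. Some polynomial thus approximates $\psi''$ within $(\delta/256)e^{x/16}$. Integrating it twice, with the initial values of $\psi$ and $\psi'$, gives a polynomial $p$ such that
$$|(p-\psi)^{(j)}(x)|\le\delta e^{x/16},\qquad x\ge0,\quad j=0,1,2.\tag{19}$$
By Lemma 3(1), $f_S=F_1+F_2$, where
$$F_1(Y)=\mathrm E\,(p-\psi)(q_Y(\xi_S)),\qquad F_2(Y)=\mathrm E\,\psi(q_Y(\xi_S)).$$
The first claim follows from (19), Lemma 3(3) and $|\psi(x)-\sqrt x|\le\delta$.

For $F_1$, apply (9) inside the expectation. By (19), Cauchy–Schwarz, Lemma 3(3) and (7),
$$\mathrm E\big|(p-\psi)^{(j)}(q_Y(\xi_S))\,q_A(\xi_S)^j\big|\le\kappa\delta\|A\|_g^j,\qquad Y\in\mathcal Y,\quad j=0,1,2 .$$
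Hence $|\partial_\nu F_1|\le\kappa\delta\Lambda_\nu$.

For $F_2$, apply (16) at $u=\xi_S$ with $\varphi(r)=\sqrt{r^2+\delta^2}$. Here $\varphi'\ge0$ and $\varphi-r\varphi'=\delta^2/\varphi\ge0$. For $r>0$ and $t\ge0$,
$$D_\varphi(t,r)=\frac{\delta^2(t-r)^2}{\varphi(r)\,[\varphi(r)\varphi(t)+\delta^2+rt]}\le\frac{\delta(t-r)^2}{r^2}\le\frac{\delta(t^2-r^2)^2}{r^4}.$$
If $Y_\nu$ is thick, then $r_\nu(\xi_S)>0$ almost surely by Lemma 3(4). Cauchy–Schwarz, (7) and Lemma 3(4) now give
$$\partial_\nu F_2\ge-\delta\sum_\mu w_\mu\,\mathrm E\frac{q_{\Delta_\mu}(\xi_S)^2}{q_{Y_\nu}(\xi_S)^2}\ge-\kappa(\eta)\,\delta\sum_\mu w_\mu\|\Delta_\mu\|_g^2 .$$
Adding the two estimates proves the second claim. ∎

### E. Proof of Lemma 5

In this proof, constants may depend on $p$ and $\beta$. Let $Y\in\mathcal Y$ and $S\supseteq S(Y)$, and put $y_i=q_Y(v_i)$. We pass from $f_S$ to $f$ by adding the missing indices one at a time.

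Let $S'\supseteq S$ and $i\notin S'$, so that $y_i\le\tau\le1$. Then $\zeta_{S'\cup\{i\}}=\zeta_{S'}+zv_i$, where $z=\theta(\sigma_i+\sqrt{-1}\,\gamma_i)$ is independent of $\zeta_{S'}$ and
$$\mathrm Ez=\mathrm Ez^2=\mathrm Ez^3=0 .$$
For symmetric $A$, write $q_A(\zeta_{S'}+zv_i)=A^{[0]}+A^{[1]}z+A^{[2]}z^2$, with
$$A^{[0]}=q_A(\zeta_{S'}),\qquad A^{[1]}=2v_i^\top A\zeta_{S'},\qquad A^{[2]}=q_A(v_i).$$
Define
$$n_i(A)=y_i\|A\|_g+\sqrt{y_i}\,\|Av_i\|+|q_A(v_i)| .$$
The estimates (7) apply to $\zeta_{S'}$ with $\varrho^2=1+2\beta$. Since $\|Yv_i\|^2\le2y_i$, they give for $j=0,1,2$
$$\|Y^{[j]}\|_{L^m}\le\kappa(m)\,y_i^{j/2},\qquad y_i^{(2-j)/2}\|A^{[j]}\|_{L^4}\le\kappa\,n_i(A).\tag{20}$$

Evaluate $q_Y$ and $q_A$ at $\zeta_{S'}+zv_i$. The coefficient of $z^n$ in $p(q_Y)$, $p'(q_Y)$ or $p''(q_Y)$ is a fixed combination of products of the $Y^{[j]}$ whose indices $j$ sum to $n$. By Hölder's inequality and (20), its $L^2$ norm is at most $\kappa y_i^{n/2}$.

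Let $F_i=f_{S'\cup\{i\}}-f_{S'}$. The quantities $F_i(Y)$, $DF_i(Y)[A]$ and $D^2F_i(Y)[A,A]$ are the expectations of the terms of positive degree in $z$ in
$$p(q_Y),\qquad p'(q_Y)\,q_A,\qquad p''(q_Y)\,q_A^2,$$
respectively. Only the terms of degree at least four contribute.

In the third expression, a term that takes $z^j$ and $z^l$ from the two factors $q_A$ must take degree at least $4-j-l$ from $p''(q_Y)$. Its expectation has modulus at most
$$\kappa\,y_i^{(4-j-l)/2}\|A^{[j]}\|_{L^4}\|A^{[l]}\|_{L^4}\le\kappa\,n_i(A)^2 .$$
The same count applies to the other two expressions. Therefore
$$|F_i(Y)|\le\kappa y_i^2,\qquad|DF_i(Y)[A]|\le\kappa y_in_i(A),\qquad|D^2F_i(Y)[A,A]|\le\kappa n_i(A)^2 .$$

Now $\sum_{i\notin S}y_i^2\le2\beta\tau$, and (17) gives
$$\sum_{i\notin S}n_i(A)^2\le\kappa\Big(\tau\|A\|_g^2+\sum_{i\notin S}q_A(v_i)^2\Big)\le\kappa\|A\|_g^2 .$$
Sum over $i\notin S$, using Cauchy–Schwarz for the first derivative. The function $F=f-f_S$ satisfies
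$$|F(Y)|\le\kappa\tau,\qquad|DF(Y)[A]|\le\kappa\sqrt\tau\,\|A\|_g,\qquad|D^2F(Y)[A,A]|\le\kappa\Big(\tau\|A\|_g^2+\sum_{i\notin S}q_A(v_i)^2\Big).$$
The first bound is the first claim. The set $S_\nu$ contains $S(Y_\nu+t\Delta_\mu)$ for every child $\mu$ and every $t\in[0,1]$. Substituting the three bounds into (9) proves the second claim. ∎

### F. Proof of Lemma 6

We use the following standard facts [14]. A $\varrho$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\varrho t$ with probability at most $e^{-t^2/2}$. An $n\times d$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt d$. For $n\ge d$, its expected smallest singular value is at least $\sqrt n-\sqrt d$.

Choose $b$ so large that
$$(1-2/\sqrt b)^2>1-\eta,\qquad(1+2/\sqrt b)^2<2,\qquad2/\sqrt b<\eta\sqrt{2/\pi}.$$
Then choose $c_2>0$ with $\sqrt{c_2}\le\eta/8$ and $c_2\log(eb/c_2)<\eta^2/128$. Let $G$ be an $N\times d$ standard Gaussian matrix with rows $g_i^\top$, where $N=bd$. As $d\to\infty$, each of the following events has probability tending to one.

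1. All rows have norm $(1+o(1))\sqrt d$, uniformly in $i$.

2. All singular values of $G/\sqrt d$ lie in $[\sqrt b-2,\sqrt b+2]$.

3. For all unit vectors $u$, $\sum_i|g_i^\top u|\le N(\sqrt{2/\pi}+2/\sqrt b)$. Indeed, the maximum of the left side is $\sqrt N\max x^\top Gu$, over $x\in\{\pm N^{-1/2}\}^N$ and unit $u$. For unit vectors,
$$\|xu^\top-x'u'^\top\|_F^2\le\|x-x'\|^2+\|u-u'\|^2 .$$
The Sudakov–Fernique inequality thus bounds its mean by $N\sqrt{2/\pi}+\sqrt{Nd}$. It is also a $\sqrt N$-Lipschitz function of $G$.

4. Every submatrix with at most $c_2d$ rows has norm at most $(1+\eta/4)\sqrt d$. Indeed, each set of $\lfloor c_2d\rfloor$ rows fails with probability at most $e^{-\eta^2d/128}$, and there are at most $(eb/c_2)^{c_2d}$ such sets.

Fix a matrix satisfying all four events and let $v_i=g_i/\|g_i\|$. By event 1, replacing $g_i/\sqrt d$ by $v_i$ changes the other bounds by factors $1+o(1)$. The strict inequalities in the choice of $b$, together with $(1+\eta/4)^2<1+\eta$, give all the claims for large $d$. ∎
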